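# Indifference in Coarse Q-learning: An Elementary Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jehiel and Satpathy show that, when singleton menus pay enough, Coarse Q-learning has a unique, globally stable steady state, which approaches a mixed valuation equilibrium as payoff sensitivity grows. We give a short, self-contained proof from one inequality about weighted averages. The main simplification concerns the high-sensitivity limit, where a comparison of two classes in one menu replaces o-minimal geometry. The proof uses no Jacobian, fixed-point theorem, index theory or theory of monotone flows. It requires neither genericity nor connectedness, and it shows that choice probabilities converge along with valuations.

Keywords: Coarse Q-learning, Valuation Equilibrium, Logit Choice, Global Stability

JEL Codes: C62, C73, D83

## 1 Introduction

A traveler, Ben, buys lunch at a different station every day. He keeps one score for each kind of food, such as noodles or sandwiches, and tends to pick the available kind with the best score. Some stations have a single specialist stall, which is excellent. Others have a food court with several kinds of food, all mediocre. When his score for noodles rises, Ben orders noodles more often at food courts, and those meals lower his average experience of noodles.

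Jehiel and Satpathy (2026a, Theorem 5) prove that this feedback has three consequences when the specialists are good enough. Learning has exactly one steady state. That state attracts every trajectory. As choice becomes precise, it approaches one particular equilibrium in which the learner is indifferent between several categories. This is the theorem we reprove. The revised version of their paper (2026b) calls it the central result.

Their proof locates the eigenvalues of a Jacobian, counts steady states with the Poincaré–Hopf theorem, and applies a convergence theorem for strongly monotone flows. For the existence of a single high-sensitivity limit, it draws on a separate structure theorem proved by o-minimal geometry.

We work directly with what happens to Ben: choosing a category more often in every menu lowers its average payoff. Applied to two trajectories, this inequality shows that they approach each other. Applied to two high-sensitivity limits, it shows that they coincide. The first application is a classical maximum-norm argument. The second is, to our knowledge, new.

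Sec. 2 sets out the model, and Sec. 3 shows by example why the limit needs an argument of its own. Sec. 4 states the results. Sec. 5 compares the proofs and treats asynchronous learning. Sec. 6 credits earlier work, and Sec. 7 concludes. The appendix contains the proofs.

## 2 Model

### 2.1 Primitives

We use the reduced decision tree of Jehiel and Satpathy (2026a). There is a finite set $\mathcal S$ of similarity classes. A *menu* is a nonempty subset $\omega\subseteq\mathcal S$, drawn with probability $p(\omega)$. Menus of probability zero play no role, so we discard them and write $\Omega$ for the rest. A menu is *competitive* if it contains at least two classes.

**Assumption 1.** *$\Omega$ contains every singleton menu and at least one competitive menu.*

This is weaker than their Assumption 4.1, under which the competitive menus must connect all the classes. Define

$$q:=\min\Big\{\min_{s\in\mathcal S}p(\{s\}),\ \sum_{|\omega|\ge2}p(\omega)\Big\}>0.$$

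Class $s$ has base payoff $\pi_s(\omega)$ in menu $\omega\ni s$. Let $m$ and $M$ be the smallest and largest base payoffs. Singleton payoffs are raised by a common amount $z$, so the expected payoff is

$$\pi^z_s(\omega):=\pi_s(\omega)+z\,\mathbf 1\{|\omega|=1\}.$$

A *profile* $\sigma$ assigns to each menu $\omega$ a probability vector $(\sigma^s_\omega)_{s\in\omega}$. We write $\sigma^s:=(\sigma^s_\omega)_{\omega\ni s}$ and compare such vectors coordinatewise. The probability that $s$ is chosen, and its average payoff when chosen, are

$$D_s(\sigma):=\sum_{\omega\ni s}p(\omega)\sigma^s_\omega,\qquad 
\bar\pi_s(\sigma):=\frac1{D_s(\sigma)}\sum_{\omega\ni s}p(\omega)\sigma^s_\omega\,\pi^z_s(\omega).$$

The numbers $D_s(\sigma)$ sum to one and are at least $q$. In particular, $\bar\pi$ is continuous on the compact set of profiles.

### 2.2 Dynamics and Steady States

For $\mathbf x\in\mathbb R^{\mathcal S}$, the logit profile $L(\mathbf x)$ is given by

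$$L^s_\omega(\mathbf x):=\frac1{\sum_{j\in\omega}e^{x_j-x_s}},\qquad\text{so that}\qquad \frac{L^j_\omega(\mathbf x)}{L^s_\omega(\mathbf x)}=e^{x_j-x_s}\quad(j,s\in\omega).\tag{1}$$

A learner with valuations $\mathbf v\in\mathbb R^{\mathcal S}$ and sensitivity $\beta\ge0$ plays $L(\beta\mathbf v)$. The mean-field Coarse Q-learning (CQL) dynamics are

$$\dot{\mathbf v}=g(\mathbf v)-\mathbf v,\qquad g(\mathbf v):=\bar\pi\big(L(\beta\mathbf v)\big).\tag{2}$$

Since $g$ is smooth and bounded, each initial condition determines a unique solution for all $t\ge0$. Throughout, $\|\cdot\|$ is the maximum norm.

**Definition 1.** A *smooth valuation equilibrium* (SVE) is a steady state of (2). A *valuation equilibrium* (VE) is a pair $(\mathbf v,\sigma)$ satisfying:

- *Consistency:* $\mathbf v=\bar\pi(\sigma)$.
- *Optimality:* if $\sigma^s_\omega>0$, then $v_s\ge v_j$ for every $j\in\omega$.

## 3 Illustration

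Take the rock–paper–scissors tree of Jehiel and Satpathy (2026a). There are three classes, and the three singleton and three binary menus are equally likely. A class earns $z$ alone, $+1$ against the class it beats, and $-1$ against the class that beats it.

Suppose the class earning $+1$ is chosen with the same probability $a$ in each binary menu. Every class then has average payoff $(z+2a-1)/2$. All classes are tied, so each $a\in[0,1]$ gives a VE, with a different valuation vector. On the other hand, $(z/2,z/2,z/2)$ is an SVE for every $\beta$, and it corresponds to $a=1/2$.

Thus VE can form a continuum however large $z$ is. As Jehiel and Satpathy explain after their theorem, its "unique mixed VE" is the one selected by the SVE as $\beta\to\infty$. Consistency and optimality alone cannot show that only one is selected. We will also use the odds formula in (1).

## 4 Results

### 4.1 Dilution

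**Lemma 1.** *Let Assumption 1 hold and let $z>(M-m)/q$. If two profiles satisfy $\sigma^s\ge\tau^s$ for a class $s$, then $\bar\pi_s(\sigma)\le\bar\pi_s(\tau)$. The inequality is strict unless $\sigma^s=\tau^s$.*

The singleton bonus keeps the average payoff of $s$ above every competitive payoff. Additional observations of $s$ can only come from competitive menus, so they lower that average.

### 4.2 Uniqueness, Indifference and Global Stability

**Theorem 1.** *Let Assumption 1 hold and let $z>(M-m)/q$.*

*(i) Uniqueness: For each $\beta\ge0$ there is exactly one SVE, denoted $\mathbf v^\beta$.*

*(ii) Indifference: As $\beta\to\infty$, the pair $(\mathbf v^\beta,L(\beta\mathbf v^\beta))$ converges to a VE $(\mathbf v^\infty,\sigma^\infty)$. There is a competitive menu in which $\sigma^\infty$ gives every available class positive probability. All classes in that menu have valuation $\min_s v^\infty_s$.*

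*(iii) Global stability: For each $\beta\ge0$ and each $\mathbf v(0)\in\mathbb R^{\mathcal S}$, the solution of (2) satisfies*

$$\|\mathbf v(t)-\mathbf v^\beta\|\le e^{-t}\,\|\mathbf v(0)-\mathbf v^\beta\|\qquad(t\ge0).$$

Theorem 5 of Jehiel and Satpathy (2026a) follows with $\hat z=1+(M-m)/q$. In particular, every neighborhood of the mixed VE in (ii) contains the SVE for all sufficiently large $\beta$.

For (i) and (iii), compare two trajectories and look at the class whose valuations differ most. It is chosen more often, in every menu, along the trajectory that values it more. By Lemma 1 it earns less there, so the gap closes.

For (ii), the lowest-valued class must be chosen in some competitive menu, since otherwise its valuation would contain the whole bonus $z$. This gives mixing. If there were two distinct limits, Lemma 1 would force a suitably chosen class to lose probability to a rival in some menu. Optimality and the logit odds then give a contradiction.

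## 5 Discussion

### 5.1 What the Proof Replaces

| Claim | Jehiel and Satpathy (2026a) | Here |
|---|---|---|
| Corrective feedback | Signs of the Jacobian entries | Lemma 1 |
| Existence and uniqueness | Brouwer, Poincaré–Hopf | Step 1 |
| Local and global stability | Gershgorin, Hartman–Grobman, irreducibility, strongly monotone flows | Step 1 |
| Limits are mixed VE | Kakutani, exclusion of strict VE, their Theorem 1 | Step 2 |
| There is only one limit | Their Theorem 1 for generic trees: degree, transversality, o-minimality | Step 3 |

The appendix needs only calculus, the basic existence theorem for ordinary differential equations, and the Bolzano–Weierstrass theorem. It does not replace their structure theorem, which also covers trees without a singleton bonus. Like their Theorem 5, our result concerns the mean-field dynamics, and we do not revisit the stochastic approximation behind them.

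### 5.2 Asynchronous Learning

Jehiel and Satpathy (2026b) restate the stability result for dynamics that also track a strictly positive probability vector $\mathbf f$ of past choice frequencies. With $\Lambda(\mathbf v):=D(L(\beta\mathbf v))$, these are

$$\dot v_s=\frac{\Lambda_s(\mathbf v)}{f_s}\big(g_s(\mathbf v)-v_s\big),\qquad \dot f_s=\Lambda_s(\mathbf v)-f_s.\tag{3}$$

Our argument looks at one class at a time, so it applies equally when classes adjust at different speeds.

**Proposition 1.** *Under the hypotheses of Theorem 1, for each $\beta\ge0$, the point $(\mathbf v^\beta,\Lambda(\mathbf v^\beta))$ is globally asymptotically stable for (3).*

## 6 Related Literature

Valuation equilibrium is due to Jehiel and Samet (2007). The model, the theorem and the dilution mechanism are due to Jehiel and Satpathy (2026a). Lemma 1 expresses their Jacobian sign calculation as a comparison of two arbitrary profiles. In this form it also applies to high-sensitivity limits, which need not be logit profiles.

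The closest later work is their revision (2026b). It introduces (3), proves global convergence under a general covariance condition, and obtains a menu of classes tied at the lowest valuation. We take from it both this form of the indifference statement and the comparison with the overall average payoff in Step 2. The revision also shows that the set of high-sensitivity limits is finite for every tree, again by o-minimal geometry. Satpathy (2026) extends the covariance condition and the o-minimal analysis to Markov decision problems. Our account of these two papers rests on their main texts, and we have not examined their appendices. We claim no priority for Steps 1 and 2. Our simplification relative to them is that Step 3 removes o-minimality from the proof.

The method of Step 1 is standard. Arrow, Block and Hurwicz (1959) follow an extreme coordinate to prove the stability of price adjustment under gross substitutes. For the link between monotonicity, translation invariance and contraction, see Crandall and Tartar (1980), Angeli and Sontag (2006), and Jafarpour, Davydov and Bullo (2021).

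Step 3 resembles the uniqueness argument for biproportional fits, which compares products of entries of two limits of rescaled matrices (see Pukelsheim and Simeone, 2009). Qu et al. (2023) connect matrix scaling with logit choice. In that setting the two limits have the same prescribed marginals. Here neither valuations nor choice frequencies are prescribed, and we use Lemma 1 and optimality in their place.

## 7 Conclusion

With high singleton payoffs, choosing a class more often lowers its average payoff. Together with the logit formula, this makes the learning dynamics a contraction and leaves room for only one high-sensitivity limit. The indifference theorem can therefore be proved independently of the general structure theory of smooth valuation equilibria.

## A Appendix: Proofs

### A.1 Lemma 1

*Proof.* Let $c:=\bar\pi_s(\tau)$. The singleton menu has weight $p(\{s\})/D_s(\tau)\ge q$ in this average, so $c\ge m+qz>M$. Since $\sum_{\omega\ni s}p(\omega)\tau^s_\omega(\pi^z_s(\omega)-c)=0$,

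$$D_s(\sigma)\big(\bar\pi_s(\sigma)-c\big)=\sum_{\omega\ni s}p(\omega)\,(\sigma^s_\omega-\tau^s_\omega)\,\big(\pi^z_s(\omega)-c\big).$$

The singleton term vanishes, because both probabilities equal one. In every other term, $\sigma^s_\omega-\tau^s_\omega\ge0$ and $\pi^z_s(\omega)-c\le M-c<0$. So the sum is nonpositive, and it is negative unless $\sigma^s=\tau^s$. ∎

### A.2 Theorem 1

*Proof.* **Step 1 - Contraction.** Fix $\beta\ge0$. For $\mathbf u,\mathbf v\in\mathbb R^{\mathcal S}$ and $\delta:=\mathbf v-\mathbf u$, we claim that

$$|\delta_s|=\|\delta\|\quad\Longrightarrow\quad\delta_s\big(g_s(\mathbf v)-g_s(\mathbf u)\big)\le0.\tag{4}$$

By symmetry, assume $\delta_s=\|\delta\|$. Then $v_j-v_s\le u_j-u_s$ for all $j$. So $L^s(\beta\mathbf v)\ge L^s(\beta\mathbf u)$ by (1), and Lemma 1 gives $g_s(\mathbf v)\le g_s(\mathbf u)$. This proves (4).

Now let $\mathbf u(t)$ and $\mathbf v(t)$ solve (2). Then

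$$\frac{d}{dt}\big(e^t\delta_s\big)^2=2e^{2t}\,\delta_s\big(g_s(\mathbf v)-g_s(\mathbf u)\big).$$

The right derivative of a maximum of finitely many $C^1$ functions is the largest derivative among those attaining the maximum. By (4), the continuous function $\max_s(e^t\delta_s)^2$ has nonpositive right derivative everywhere, so it is nonincreasing. Thus

$$\|\mathbf v(t)-\mathbf u(t)\|\le e^{-t}\|\mathbf v(0)-\mathbf u(0)\|.\tag{5}$$

Take $\mathbf u(t)=\mathbf v(t+h)$, divide by $h$ and let $h\downarrow0$. This gives $\|\dot{\mathbf v}(t)\|\le e^{-t}\|\dot{\mathbf v}(0)\|$. The bound is integrable, so $\mathbf v(t)$ converges to a point $\mathbf v^\beta$, and $g(\mathbf v^\beta)-\mathbf v^\beta=\lim_t\dot{\mathbf v}(t)=0$. Applying (5) with $\mathbf u\equiv\mathbf v^\beta$ proves (iii). Applying it to two steady states proves (i).

**Step 2 - Every limit point is a mixed VE.** The pairs $(\mathbf v^\beta,L(\beta\mathbf v^\beta))$ lie in a compact set, because $\mathbf v^\beta=\bar\pi(L(\beta\mathbf v^\beta))$. Let $(\mathbf v,\sigma)$ be their limit along some sequence $\beta_n\to\infty$, and put $\mathbf x^n:=\beta_n\mathbf v^{\beta_n}$.

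Continuity of $\bar\pi$ gives consistency. If $s,j\in\omega$ and $v_s<v_j$, then $L^s_\omega(\mathbf x^n)\le e^{x^n_s-x^n_j}\to0$, which gives optimality. So $(\mathbf v,\sigma)$ is a VE.

Choose a class $i$ that minimizes $v^{\beta_n}_s$ over $s$ for infinitely many $n$. Then $v_i=\min_sv_s$, and (1) gives $\sigma^j_\omega\ge\sigma^i_\omega$ whenever $i,j\in\omega$. Singleton menus have total probability at most $1-q$, so

$$v_i\le\sum_sD_s(\sigma)v_s=\sum_\omega p(\omega)\sum_{s\in\omega}\sigma^s_\omega\pi^z_s(\omega)\le M+(1-q)z<m+z.$$

If $i$ were chosen only in its singleton menu, consistency would give $v_i\ge m+z$. Hence $\sigma^i_\omega>0$ in some competitive menu $\omega$. Every $j\in\omega$ then has $\sigma^j_\omega\ge\sigma^i_\omega>0$, and optimality gives $v_j=v_i$.

**Step 3 - There is only one limit point.** Let $(\mathbf u,\tau)$ be another limit point, along $\beta'_n\to\infty$, and put $\mathbf y^n:=\beta'_n\mathbf v^{\beta'_n}$. Suppose $\sigma\ne\tau$. After exchanging the two limit points if necessary, the set

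$$B:=\{s\in\mathcal S:\ \sigma^s\ne\tau^s\ \text{ and }\ v_s\ge u_s\}$$

is nonempty. Pass to a subsequence along which one class $s$ maximizes $x^n_s-y^n_s$ over $B$.

We cannot have $\sigma^s\ge\tau^s$, since Lemma 1 and consistency would then give $v_s<u_s$. So $\sigma^s_\omega<\tau^s_\omega$ in some menu $\omega$. Probabilities in that menu sum to one, so there is $j\in\omega$ with

$$\sigma^j_\omega>\tau^j_\omega\ge0,\qquad\tau^s_\omega>\sigma^s_\omega\ge0.\tag{6}$$

In menu $\omega$, class $j$ is therefore optimal under $\mathbf v$, and class $s$ is optimal under $\mathbf u$. This gives

$$v_j\ge v_s\ge u_s\ge u_j.$$

Hence $j\in B$, and the choice of $s$ yields $x^n_j-x^n_s\le y^n_j-y^n_s$. By (1), this says

$$L^j_\omega(\mathbf x^n)\,L^s_\omega(\mathbf y^n)\le L^j_\omega(\mathbf y^n)\,L^s_\omega(\mathbf x^n).$$

In the limit, $\sigma^j_\omega\tau^s_\omega\le\tau^j_\omega\sigma^s_\omega$, contradicting (6).

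Thus $\sigma=\tau$, and $\mathbf v=\mathbf u$ by consistency. A family in a compact set with only one limit point as $\beta\to\infty$ converges to that point. Together with Step 2, this proves (ii). ∎

### A.3 Proposition 1

*Proof.* The second equation in (3) gives

$$\mathbf f(t)=e^{-t}\mathbf f(0)+\int_0^te^{-(t-r)}\Lambda(\mathbf v(r))\,dr.\tag{7}$$

So $\mathbf f(t)$ remains a probability vector, with $f_s(t)\ge\min\{f_s(0),q\}$. The speeds $\Lambda_s/f_s$ are therefore bounded above and are at least $q$. Since $g$ is bounded, solutions exist for all $t\ge0$.

Let $\delta:=\mathbf v-\mathbf v^\beta$. Whenever $|\delta_s|=\|\delta\|$, (4) gives

$$\delta_s\dot\delta_s=\frac{\Lambda_s(\mathbf v)}{f_s}\Big[\delta_s\big(g_s(\mathbf v)-g_s(\mathbf v^\beta)\big)-\delta_s^2\Big]\le-q\,\delta_s^2.$$

As in Step 1, $\max_s(e^{qt}\delta_s)^2$ is nonincreasing, so $\|\delta(t)\|\le e^{-qt}\|\delta(0)\|$.

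For fixed $\beta$, logit probabilities have bounded derivatives, so $\Lambda$ has a global Lipschitz constant $C$. Using $q\le1$ in (7),

$$\|\mathbf f(t)-\Lambda(\mathbf v^\beta)\|\le e^{-t}\|\mathbf f(0)-\Lambda(\mathbf v^\beta)\|+C\,t\,e^{-qt}\|\delta(0)\|.$$

These two bounds give both Lyapunov stability and convergence from every initial condition. ∎
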